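# Deadline-Aware WiFi 6 Scheduling on Unrelated Resource Units is NP-Hard to Approximate within √2

Claude

*Autonomous unpublished manuscript*

## Abstract

A WiFi 6 access point serves packets in synchronized batches, and the resource units of a batch share a fixed bandwidth. Jain et al. modeled profit maximization in this setting as the scheduling problem DPMSS. They proved it strongly NP-hard and gave a $(12+\varepsilon)$-approximation, which left room for an approximation scheme. We show that DPMSS is NP-hard to approximate within $\sqrt2$. The result concerns their general model, in which processing times are unrelated and both the number of machines and the batch length may grow with the input. All numbers in the reduction are polynomially bounded, so pseudo-polynomial algorithms are excluded as well. We also show that their algorithm for a fixed configuration of machines has approximation ratio exactly 10, when batches occupy disjoint closed intervals.

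## 1 Introduction

Wireless control of a factory requires packets of different importance to arrive before their deadlines. WiFi 6 supports this by splitting its channel into resource units (RUs), which carry several packets in parallel.

**Background on DPMSS:** Jain et al. [12] treat packets as jobs and RUs as machines. Jobs run in batches. The jobs of a batch start together, and the machines they use must fit in a bandwidth budget. The problem is called *Deadline-aware Parallel Machines Scheduling with Synchronized start* (DPMSS). Their algorithm LSDS is a $(12+\varepsilon)$-approximation whose running time is polynomial in the time horizon. Its variant LSDSF is a 12-approximation for DPMSSF, the case in which every batch uses the same machines.

**How Far Can This Be Improved?** The hardness result of [12] is inherited from scheduling on one machine. It makes no use of synchronization or bandwidth, and it gives no constant gap. For one machine, even APX-hardness is listed as open in [1, 16]. We show that the two features added by WiFi 6 lead to a substantial gap.

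**Challenges:** A job that fits in a batch also fits in any longer batch inside its window. A reduction therefore cannot freely choose which batches serve which jobs. It can add auxiliary jobs that control the batch lengths, but such jobs are easy to schedule and their profit dilutes the gap.

**Our Approach:** We first allow *tolls* on time units, and use them to control batch lengths. We later replace each toll by a small copy of the hard instance itself. These copies have a gap of their own, so the dilution disappears in the limit.

With tolls in place, we encode Label Cover by two kinds of jobs. *Light jobs* reward a schedule for keeping its labels consistent along the paths of a tree. *Cargo jobs* are routed by the bandwidth constraint. If the Label Cover instance has no good labeling, consistent batches can carry almost no cargo. Balancing these two losses gives the factor $\sqrt2$. Our contributions are as follows.

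1. With unrelated processing times, and with the number of machines and the batch length part of the input, DPMSS is NP-hard to approximate within $\sqrt2$. This holds for polynomially bounded numbers (Theorem 2).
2. When batches occupy disjoint closed intervals, the approximation ratio of LSDSF is exactly 10. One machine suffices for the tight example (Theorem 13).

The first result uses the bandwidth constraint. It makes no claim about DPMSSF or about the fixed set of RUs in the WiFi 6 standard.

## 2 Related Work & Motivation

### 2.1 Related Work

**Scheduling with Deadlines:** Without synchronization, throughput maximization is MAX SNP-hard on unrelated machines [4], as is job interval selection [15]. Those reductions choose the execution intervals of different machines or jobs independently, which DPMSS does not allow. For unit profits on identical machines without synchronization, the ratio has recently fallen to $4/3+\varepsilon$ [1], $17/13+\varepsilon$ [16] and $12/11+\varepsilon$ [6].

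**Scheduling with Batches:** Bar-Noy et al. [3] give constant-factor algorithms for batches formed from job families. In DPMSSF, the best profit obtainable from a set of intervals is a matching value, and hence monotone submodular. The results of Feldman [8] and of Chekuri and Quanrud [5] on interval graphs therefore give a 4-approximation, in time polynomial in the horizon. We know of no earlier constant inapproximability factor for DPMSS.

**Techniques We Build On:** Our random two-colorings of labels are the partition systems of Lund and Yannakakis [13] and Feige [7]. Weighing coverage against an opening cost follows Guha and Khuller [9]. The cargo jobs adapt the recursive use of Label Cover by Halperin and Krauthgamer [11], and the related branching process of Halperin et al. [10]. The loss suffered by a job that is served from both ends of its window is central to [1], and our light jobs exploit it. We prove the versions of these tools that we need.

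### 2.2 Requirement of a New Reduction

Release times and deadlines give a job two ends. In our construction, a job served at each end with probability $1/2$ is missed with probability $1/4$, which suggests the factor $4/3$. To go further we need jobs whose possible batches are not determined by the ends of a window. The bandwidth budget provides them. We pair each cargo job with a rigid job of complementary bandwidth, so that the pair fits only at the intended place.

## 3 Problem Definition

### 3.1 Problem Model

Each job $j$ has a release time $r_j$, a deadline $d_j$ and a profit $w_j$. Machine $i$ has bandwidth $b_i$ and processes $j$ in time $p_{ij}$. We are also given a budget $B$, a horizon $\mathcal T$ and a maximum batch length $\delta$.

**Definition 1 (DPMSS [12]).** A *batch* is an integral start time $t$ together with a matching of jobs to machines, such that:

1. every matched pair $(j,i)$ satisfies $r_j\le t$, $t+p_{ij}\le d_j$ and $p_{ij}\le\delta$;
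2. the matched machines have total bandwidth at most $B$.

The batch occupies the interval $[t,t+\max p_{ij}]$. A *schedule* consists of batches with disjoint intervals and uses each job at most once. The goal is to maximize the total profit of its jobs.

**Theorem 2.** *Given a DPMSS instance with polynomially bounded integer data and a number $Y$, it is NP-hard to distinguish $\mathrm{OPT}\ge Y$ from $\mathrm{OPT}<0.7071\,Y$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial or pseudo-polynomial algorithm is a $\sqrt2$-approximation.*

The proof also works if batches may share endpoints. We take $\delta=\mathcal T$, and every processing time that we do not specify exceeds the horizon. We use rational profits and some machines of bandwidth zero, and remove both conveniences in §4.3.

### 3.2 A Toll Viewpoint

**Definition 3 (Priced instance).** A *priced instance* is a DPMSS instance in which some unit intervals $[t,t+1]$, with $t$ an integer, carry a positive *toll*. A schedule pays a toll if the interval of one of its batches contains that unit.

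A *relaxed schedule* may use real start times, and its batches may share endpoints.

### 3.3 Label Cover

An instance has a vertex set $V$, an alphabet $\Sigma$ of size $q$ and a multiset $E$ of *tests* $(v_1,v_2,\pi_1,\pi_2)$, where $\pi_1,\pi_2:\Sigma\to\Sigma$. In a uniformly random test, each of $v_1$ and $v_2$ is uniform on $V$. Two labelings $\lambda_1,\lambda_2:V\to\Sigma$ *pass* a test if $\pi_1(\lambda_1(v_1))=\pi_2(\lambda_2(v_2))$.

**Theorem 4 ([2, 14]).** *For every $\eta>0$ there is a $q$ for which it is NP-hard to distinguish the following cases.*

- *YES: for some $\lambda$, the pair $(\lambda,\lambda)$ passes every test.*
- *NO: every pair of labelings passes at most an $\eta$ fraction of the tests.*

This form follows from the usual biregular projection games (see [7]). A test consists of two independent random neighbors of a random vertex on the projected side. Fixing the second neighbor of each such vertex turns a pair of labelings into a strategy for the original game.

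Two lists $A_1,A_2\subseteq\Sigma$ *agree* on a test if $\pi_1(A_1)\cap\pi_2(A_2)\ne\emptyset$.

**Lemma 5.** *Consider a NO instance with $\eta=\zeta^3$, and fix a distribution of lists for each $(d,v)\in\{1,2\}\times V$. Draw a random test, and then draw $A_1$ and $A_2$ independently from the distributions of $(1,v_1)$ and $(2,v_2)$. Then*
$$\Pr[A_1,A_2\text{ agree}]\le\zeta\,(1+\mathbb E|A_1|+\mathbb E|A_2|).$$

*Proof.* Choose each $\lambda_d(v)$ uniformly from a list drawn for $(d,v)$, or arbitrarily if that list is empty. Two agreeing lists of size at most $1/\zeta$ lead to a pass with probability at least $\zeta^2$. Such lists therefore occur with probability at most $\zeta$. Markov's inequality handles the longer lists. ∎

## 4 Lower Bound for DPMSS

We first prove a gap for priced instances, and remove the tolls in §4.3. Fix the constants
$$\nu=10^6,\qquad k=\nu^5,\qquad H=\nu^3,\qquad k'=k+2\nu^4,\qquad \zeta=\frac1{8k^2},$$
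$$\rho=0.707,\qquad \alpha=4.492,\qquad \tau=6.507 .$$
We start from Theorem 4 with $\eta=\zeta^3$.

### 4.1 Construction of the Priced Instance

**Classes and segments.** A *class* is a triple $(\sigma,i,g)$ with a *side* $\sigma\in\{1,2\}$, a *layer* $i\in\{1,\dots,k\}$ and $g\in\mathbb Z_{q^i}$. Number the classes lexicographically as $c=1,\dots,C$. Put $K=40000\,C$, $N_0=1$ and
$$N_c=\bigl(Kq2^q\,|V|\,|E|\,N_{c-1}\bigr)^{3(2q)^k}.$$
Class $c$ has $N_c$ *segments*, obtained by cutting $[0,1)$ into equal half-open intervals. The *weight* of such a segment $y$ is
$$w(y)=\frac{|y|}{2k}=\frac1{2kN_c}.$$

On each side, the only *position* of layer 0 is $[0,1)$. The positions of layer $i\ge1$ are the intervals of the segments in the last class of that layer.

Cut each position of layer $i-1$ into $2|V|q^i$ equal *sectors* of layer $i$, one for each *tag* $(d,v,\xi)\in\{1,2\}\times V\times\mathbb Z_{q^i}$. By the choice of $N_c$, a segment of layer $i$ lies in a single sector and is a union of positions of layer $i$.

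Identify $\mathbb Z_{q^i}$ with $\Sigma^i$. A segment of class $(\sigma,i,g)$ in a sector tagged $(d,v,\xi)$ receives the *word* $g-\xi\in\Sigma^i$.

**The two trees.** On each side, a *node* of layer $i$ is a pair $x=(X,a)$, where $X$ is a position of layer $i$ and $a\in\Sigma^i$. Its *mass* is $\mu(x)=|X|$. Its parent consists of the position of layer $i-1$ that contains $X$, together with $a$ without its last letter.

For $i\ge1$, exactly one segment of this side and layer contains $X$ and has word $a$. We say that $x$ *belongs* to that segment. All nodes of a segment have the same parent, which we call the parent of the segment.

Define a random subtree $R$ on each side, starting from the root. Each node $(X,a)\in R$ of layer $i-1<k$ independently does the following.

1. It draws a test $(v_1,v_2,\pi_1,\pi_2)$ and a uniform coloring $\chi:\Sigma\to\{1,2\}$.
2. For $d=1,2$, it draws a uniform layer-$i$ position $X_d\subseteq X$ from the layer-$i$ sectors tagged $(d,v_d,\cdot)$.
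3. It adds to $R$ every child $(X_d,ab)$ with $\chi(\pi_d(b))=d$.

A given position $X'\subseteq X$ is drawn with probability $2|X'|/|X|$, and each letter is then accepted with probability $1/2$. Hence
$$\Pr[x\in R]=\mu(x)\qquad\text{for every node }x. \tag{1}$$

**The time line.** Let $\Lambda=8N_C^2$ and $L_c=\Lambda K^c/N_c$. The $j$-th segment $y$ of class $c$, counted from the left, has *height*
$$h(y)=L_c+2(N_c-j).$$
The heights are even and distinct. Within a class they decrease from left to right. Moreover,
$$8\le L_c\le h(y),\qquad h(y)+2\le\tfrac54L_c,\qquad L_{c-1}\ge2L_c\quad(c\ge2). \tag{2}$$

Each segment $y$ gets a *cell* $[t,t+h(y)+2]$ of time, with the following parts.

- Its first and last units are *walls*, each with toll $(h(y)+2)/\Lambda$.
- The interval of length $h(y)$ between the walls is its *slot*.
- The unit $[t+L_c/2,\;t+L_c/2+1]$ is its *gate*, with toll $\tau w(y)$.

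By (2), any interval of length at least $L_c$ inside the cell contains the gate.

We place the cells consecutively. First come those of side 1, in non-decreasing order of the right endpoints of their segments. Then come those of side 2, in non-increasing order.

**Light jobs.** Consider the following experiment.

1. Draw a test $(v_1,v_2,\pi_1,\pi_2)$ and a uniform coloring $\chi:\Sigma\to\{1,2\}$.
2. On each side $\sigma$, draw a uniform layer-$k$ position $X_\sigma$ from the layer-1 sectors tagged $(\cdot,v_\sigma,\cdot)$.
3. On each side, *mark* every word of length $i\in\{1,\dots,k\}$ independently with probability $1/n_i$, where $n_i=k'-i+1$.

A word is a *stop* if it is marked and none of its proper prefixes is marked. The probabilities telescope, so every word is a stop with probability $1/k'$. Each $X_\sigma$ is uniform over all layer-$k$ positions of its side.

List the outcomes with multiplicities that realize this distribution exactly, say $m$ outcomes in total. Each becomes a *light job* of profit $9/m$. The job is *attached* to a segment $y$ on side $\sigma$ with word $a=a_1\cdots a_i$ if
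$$X_\sigma\subseteq y,\qquad \chi(\pi_\sigma(a_1))=\sigma,\qquad a\text{ is a stop on side }\sigma .$$

The window of the job is the union, over both sides $\sigma$, of the cells of those side-$\sigma$ segments whose right endpoint is at least that of $X_\sigma$. By the order of the cells, this union is an interval.

Class $c$ has $m/N_c$ *light machines* of bandwidth zero. A light job attached to a segment $y$ of class $c$ takes time $h(y)$ on them. At most $m/N_c$ jobs are attached to $y$.

**Pins.** Let $N$ be the total number of segments, and let $\mathrm{rk}(y)\in\{1,\dots,N\}$ be the rank of $h(y)$ in increasing order. Set $B=2N+1$.

Each segment $y$ has a *pin machine* of bandwidth $\mathrm{rk}(y)$ and a *cargo machine* of bandwidth $B-\mathrm{rk}(y)$. Both count as machines of the class of $y$. The segment also has a *pin*, which is a job of profit $w(y)$ whose window is the slot of $y$. The pin takes time $h(y)$ on the pin machine of $y$.

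**Cargo jobs.** A class $c=(\sigma,i,g)$ has $N_c/q^i$ *cargo jobs*. Each has profit $1/(2kN_c)$, and its window is the whole horizon. The total profit of all cargo jobs is 1.

We give these jobs outcomes of layers $0,\dots,i-1$ of $R$ on side $\sigma$, in exact proportion to their probabilities. This is possible because every such probability has a denominator dividing $(|E|2^qN_{c-1}^2)^{(2q)^k}$, which divides $N_c/q^i$.

A cargo job *suits* a segment $y$ of its own class if its outcome contains the parent of $y$. It then takes time $h(y)$ on the cargo machine of $y$.

### 4.2 Analysis

**Theorem 6.** *The priced instance can be built in polynomial time, and its total toll is bounded by a constant. Furthermore:*

- *In the YES case, some schedule has $\mathrm{profit}-\mathrm{toll}\ge\alpha$.*
- *In the NO case, every relaxed schedule has $\mathrm{profit}-\rho\cdot\mathrm{toll}\le\rho\alpha$.*

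**Runtime.** The quantities $k,q,C,K$ are constants. Hence the $N_c$, the number $m$, all times and all bandwidths are polynomially bounded. Profits and tolls have a polynomially bounded common denominator. By (2), the total toll is at most $\sum_c\bigl(\tfrac52K^c+\tfrac{\tau}{2k}\bigr)$, which is a constant.

**Completeness.** We first treat the YES case.

**Lemma 7.** *In the YES case, some schedule has $\mathrm{profit}-\mathrm{toll}\ge\alpha$.*

*Proof.* Let $(\lambda,\lambda)$ pass all tests. Call a node $(X,a)$ *honest* if each letter $a_j$ equals $\lambda(v)$, where $v$ is the vertex in the tag of the layer-$j$ sector containing $X$. A segment is honest if its nodes are. On each side, the honest segments of each layer partition $[0,1)$, so the honest segments have total weight 1.

We run one batch in the slot of each honest segment. These batches pay total toll $\tau$, and their pins earn 1.

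Consider a light job. Since $\pi_1(\lambda(v_1))=\pi_2(\lambda(v_2))$, exactly one side $\sigma$ has $\chi(\pi_\sigma(\lambda(v_\sigma)))=\sigma$. The honest segments on that side that contain $X_\sigma$ carry the $k$ nonempty prefixes of a single word. At most one of these prefixes is a stop, and one is a stop with probability $k/k'$. We put each light job in the honest segment to which it is attached, if there is one. The light jobs earn $9k/k'$.

By the same identity, every honest node of $R$ in a layer less than $k$ has exactly one honest child in $R$. Thus $R$ has exactly one honest node in each layer.

Fix a class $c=(\sigma,i,g)$ and an honest node $x$ of layer $i-1$ on side $\sigma$. By (1), exactly $\mu(x)N_c/q^i$ cargo jobs of class $c$ contain $x$. For each $(d,v)$, exactly one value of $\xi$ places the honest word in class $c$. So $x$ is also the parent of exactly $\mu(x)N_c/q^i$ honest segments of class $c$.

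We can therefore match all cargo jobs to honest segments that they suit. The pin machine and the cargo machine of a segment use bandwidth exactly $B$. Altogether,
$$\mathrm{profit}-\mathrm{toll}=9k/k'+2-\tau\ge\alpha. \qquad∎$$

**Soundness.** From now on we assume the NO case. Given a set $O$ of segments, call these segments and their nodes *open*. An open segment is *deep* if the path from the root to its parent, including the parent, contains at least $H$ open nodes. Otherwise it is *shallow*. We write:

- $s$ and $t$ for the total weights of the deep and the shallow segments, so that $w(O)=s+t$;
- $\mathrm{light}(O)$ for the profit of the light jobs attached to some open segment;
- $\mathrm{cargo}(O)$ for the profit of the cargo jobs that suit some deep segment.

We first reduce an arbitrary schedule to a set $O$.

**Lemma 8.** *For every relaxed schedule there is a set $O$ such that*
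$$\mathrm{profit}-\rho\cdot\mathrm{toll}\le0.001+\mathrm{light}(O)+w(O)+t+\mathrm{cargo}(O)-\rho\tau\,w(O).$$

*Proof.* A batch has at most one pin, because different pins force different start times. It has at most one cargo job, because two cargo machines exceed $B$. So it earns at most $9/N_c+1/N_c$ on the machines of class $c$. It can use those machines only if its length $\ell$ is at least $L_c$. Therefore
$$\text{the profit of a batch on the machines of class }c\ \le\ \frac{10\,\ell}{\Lambda K^c}. \tag{3}$$

Suppose that a batch contains a wall. Then it contains a wall of every cell that it overlaps in length at least 1. These cells have total length at least $\ell-2\ge\ell/2$, so the batch pays at least $\ell/(2\Lambda)$. By (3) it earns at most $20\ell/(\Lambda K)$, which is less than $\rho$ times its toll. We may discard all such batches.

Every remaining batch lies in a single cell, say that of a segment $y$ of class $c$. Its length is even and less than $h(y)+2$, so it is at most $h(y)$. By (2), the batch uses no machine of a class smaller than $c$.

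The cells of class $c$ have total length at most $2\Lambda K^c$. By (3), the profit earned in them on machines of larger classes is at most $40/K$. Summing over $c$ gives $0.001$.

Put $y$ in $O$ if a batch in its cell uses a machine of its own class $c$. Such a batch contains the gate. It is therefore unique in its cell, and it pays $\tau w(y)$. It remains to bound what it earns on machines of class $c$.

- *Light jobs.* A light job on such a machine is attached to a class-$c$ segment $y'$ with $h(y')\le h(y)$. Its window contains the cell of $y$, so $y$ is not to the left of $y'$. Hence $h(y)\le h(y')$, and $y'=y$.
- *Pins and cargo.* The only pin available in this cell is that of $y$. A pin or a cargo job of class $c$ earns $w(y)$. Suppose the batch has both, with the cargo job on the machine of $y'$. The batch length gives $h(y')\le h(y)$, and the budget gives $\mathrm{rk}(y)\le\mathrm{rk}(y')$. Hence $y'=y$, and the cargo job suits $y$.

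Thus the light jobs contribute at most $\mathrm{light}(O)$. Each open segment earns a further $w(y)$ at most, plus a second $w(y)$ only if it carries a cargo job that suits it. These second terms sum to at most $t$ over the shallow segments, and to at most $\mathrm{cargo}(O)$ over the deep ones. ∎

Next we show that deep segments are almost useless for cargo. A long open path in $R$ requires a branching process to survive. The potential argument below bounds the probability of survival.

**Lemma 9.** $\mathrm{cargo}(O)\le135\,w(O)/\nu$.

*Proof.* Fix a side. Let $F$ be the set of nodes whose path from the root, including the node itself, has at least $H$ open nodes. Let $\beta(x)$ be the probability, given $x\in R$, that $R$ contains a node of $F$ in the subtree of $x$.

A cargo job that suits a deep segment has an outcome that meets $F$. Since the total cargo profit is 1, it suffices to bound $\beta(\mathrm{root})$ on each side.

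Define
$$\varphi(z)=z+\tfrac12z^2,\qquad\psi(z)=z+\tfrac25z^2 .$$
For $z\in[0,1]$, the power series of the logarithm gives
$$\varphi(z)\le-\ln(1-z),\qquad -2\ln(1-z/2)\le z+(2\ln2-1)z^2\le\psi(z).$$
We claim that every node $x\notin F$ satisfies
$$\varphi(\beta(x))\le\Bigl(1+\frac1k\Bigr)f,\qquad\text{where }f=\sum_{x'\text{ child of }x}\frac{\mu(x')}{\mu(x)}\,\psi(\beta(x')). \tag{4}$$

The union bound gives $\beta(x)\le f$, which proves (4) when $f\le1/k$. The claim is also clear when $f\ge3/2$. Assume now that $1/k<f<3/2$, and write $x=(X,a)$.

Draw the test, the coloring and the positions $X_1,X_2$ as in the definition of $R$. Put each letter $b$ in a list $A_d$ independently with probability $\beta(X_d,ab)$. Then $1-\beta(x)$ is the probability that no $d$ and $b\in A_d$ satisfy $\chi(\pi_d(b))=d$. For fixed lists that do not agree, this probability is at least $2^{-|A_1|-|A_2|}$.

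We have $\mathbb E(|A_1|+|A_2|)\le2f\le3$. By Lemma 5, the lists agree with probability at most $4\zeta$. Jensen's inequality gives
$$\mathbb E\,2^{-|A_1|-|A_2|}=\mathbb E\prod_{d,b}\Bigl(1-\tfrac12\beta(X_d,ab)\Bigr)\ge\mathbb E\exp\Bigl(-\tfrac12\sum_{d,b}\psi(\beta(X_d,ab))\Bigr)\ge e^{-f}.$$
So $\beta(x)\le1-e^{-f}+4\zeta$. Since $\varphi$ is increasing and 2-Lipschitz on $[0,1]$,
$$\varphi(\beta(x))\le f+8\zeta=f+k^{-2}\le(1+1/k)f .$$
This proves (4).

For a node $x$ of layer $i$, put $u(x)=(1+1/k)^i\mu(x)\le3\mu(x)$. Let $Q_0$ consist of the root. For $1\le r\le H$, let $Q_r$ consist of the nodes that are the $r$-th open node on their path from the root. Define
$$U_r=\sum_{x\in Q_r}u(x),\qquad\Phi_r=\sum_{x\in Q_r}u(x)\,\varphi(\beta(x)).$$

Apply (4) repeatedly, starting at $Q_{r-1}$ and stopping at $Q_r$, and use $\psi\le\varphi$ at the nodes in between. Branches that end without reaching $Q_r$ contribute zero. We obtain
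$$\Phi_{r-1}\le\sum_{x\in Q_r}u(x)\psi(\beta(x))=\Phi_r-\frac1{10}\sum_{x\in Q_r}u(x)\beta(x)^2 .$$

We may assume $\Phi_0>0$, so that all $\Phi_r$ and $U_r$ are positive. From $\varphi(z)\le\frac32z$ and the Cauchy–Schwarz inequality,
$$\Phi_r^2\le\tfrac94\,U_r\sum_{x\in Q_r}u(x)\beta(x)^2 .$$
Consequently,
$$\frac1{\Phi_{r-1}}-\frac1{\Phi_r}\ge\frac{\Phi_r-\Phi_{r-1}}{\Phi_r^2}\ge\frac{2}{45\,U_r}.$$

The open nodes have total mass at most $2k\,w(O)$, so $\sum_{r=1}^HU_r\le6k\,w(O)$. Summing over $r$ and using $\sum_r 1/U_r\ge H^2/\sum_r U_r$ gives
$$\beta(\mathrm{root})\le\Phi_0\le\frac{45}{2}\cdot\frac{6k\,w(O)}{H^2}=\frac{135\,w(O)}{\nu}. \qquad∎$$

Shallow segments can carry cargo, but they cover light jobs less efficiently. The next lemma shows that shallow words do essentially no better than independent trials.

**Lemma 10.** *Let $W$ be a set of words of length at most $k$ that all begin with the same letter. Call a member deep if at least $H$ of its proper prefixes are in $W$, and shallow otherwise. If $W$ has $D$ deep and $S$ shallow members, then*
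$$\Pr[W\text{ contains no stop}]\ge(1-D/k)^+\,e^{-S/k}.$$

*Proof.* Let $\gamma=1+1/(k'-k)$, so that $n_i/n_{i+1}\le\gamma$ for all $i\le k$.

Consider a word $a$ of length $i$. Let $D_a$ and $S_a$ count the deep and shallow members of $W$ that extend $a$, including $a$ itself. Let $M(a)$ be the probability that none of them is a stop, given that no proper prefix of $a$ is marked. Suppose every prefix chain among these shallow members has at most $r$ elements. We prove by downward induction on $i$ that
$$M(a)\ge(1-D_a\theta)^+e^{-S_a\theta},\qquad\text{where }\theta=\gamma^r/n_i. \tag{5}$$
We use the inequality $\prod(1-z_j)^+\ge1-\sum z_j$ for $z_j\ge 0$. At length $k$, products over children are empty.

- **Case 1: $a\notin W$.** Put $\theta'=\gamma^r/n_{i+1}$, so that $(1-1/n_i)\theta'=\theta$. By induction,
$$M(a)\ge\frac1{n_i}+\Bigl(1-\frac1{n_i}\Bigr)e^{-S_a\theta'}-D_a\theta\,e^{-S_a\theta'}.$$
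By convexity, the first two terms sum to at least $e^{-S_a\theta}$. Since $\theta'\ge\theta$ and $M(a)\ge0$, we get (5).

- **Case 2: $a$ is deep.** Then $S_a=0$. Under the conditioning, each extension of $a$ is a stop with probability $1/n_i$. The union bound gives (5).

- **Case 3: $a$ is shallow.** The children of $a$ satisfy (5) with the parameter $\gamma^{r-1}/n_{i+1}\le\theta$. Hence
$$M(a)\ge\Bigl(1-\frac1{n_i}\Bigr)(1-D_a\theta)^+e^{-(S_a-1)\theta}.$$
Also $1-1/n_i\ge e^{-1/n_{i+1}}\ge e^{-\theta}$, which gives (5).

Finally, apply (5) to the common first letter with $r=H$. We have $\gamma^H\le e^{1/(2\nu)}\le1+2/\nu=k'/k$, so $\theta\le1/k$. ∎

**Lemma 11.** $\mathrm{light}(O)\le3.174+3.6\,s+2.6\,t+10^{-5}(1+w(O))$.

*Proof.* Take a random light job, and condition on its test and on $X_1,X_2$. On side $\sigma$, consider the words of the open segments that contain $X_\sigma$. Such a word is deep in the sense of Lemma 10 exactly when its segment is deep.

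Let $A_\sigma$ be the list of first letters of these words. For $b\in A_\sigma$, let $ks_{\sigma b}$ and $kt_{\sigma b}$ be the numbers of deep and shallow words that begin with $b$. Let $M_{\sigma b}$ be the probability that none of them is a stop. Put $T=\frac12\sum t_{\sigma b}$. Each $X_\sigma$ is uniform, so averaging over the conditioning gives
$$\mathbb E\sum s_{\sigma b}=2s,\qquad\mathbb E\,T=t,\qquad\mathbb E(|A_1|+|A_2|)\le2k\,w(O). \tag{6}$$

Let $P$ be the conditional probability that the job is attached to no open segment. Suppose that $A_1$ and $A_2$ do not agree. Group their letters by the value $\pi_\sigma(b)$. Each group lies on a single side $\sigma$, and $\chi$ gives it the color $\sigma$ with probability $1/2$, independently of the other groups. Marks below different first letters, or on different sides, are independent as well. So each group contributes to $P$ the factor
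$$\frac{1+\prod M_{\sigma b}}2\ \ge\ \prod\frac{1+M_{\sigma b}}2 .$$

By Lemma 10 and the inequality $(1+e^{-z})/2\ge e^{-z/2}$,
$$\frac{1+M_{\sigma b}}2\ge\Bigl(1-\tfrac12\min\{s_{\sigma b},1\}\Bigr)e^{-t_{\sigma b}/2}.$$
Therefore
$$9P+1.8\sum s_{\sigma b}+2.6\,T\ \ge\ 9e^{-T}\prod\Bigl(1-\tfrac12\min\{s_{\sigma b},1\}\Bigr)+1.8\sum s_{\sigma b}+2.6\,T. \tag{7}$$

The right side is affine in each $s_{\sigma b}$ on $[0,1]$ and increasing beyond 1. To minimize it, we may assume that $n$ of these variables equal 1 and the others equal 0. It then becomes $9\cdot2^{-n}e^{-T}+1.8\,n+2.6\,T$. Its minimum over $T\ge0$ is as follows.

| $n$ | Minimum |
|---|---|
| $0$ | $2.6\,(1+\ln(9/2.6))>5.828$ |
| $1$ | $2.6\,(1+\ln(4.5/2.6))+1.8>5.826$ |
| $2$ | $2.25+3.6=5.85$ |
| $\ge3$ | at least $6.525$ |

So the left side of (7) is at least $5.826$ whenever the lists do not agree. It is always nonnegative. By Lemma 5 and (6), the lists agree with probability at most $\zeta(1+2k\,w(O))$. Taking expectations,
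$$9\,\mathbb EP+3.6\,s+2.6\,t\ge5.826-6\zeta\,(1+2k\,w(O)).$$
The lemma follows because $\mathrm{light}(O)=9-9\,\mathbb EP$. ∎

We can now finish the proof of Theorem 6. The YES case is Lemma 7. In the NO case, Lemmas 8, 9 and 11 give
$$\mathrm{profit}-\rho\cdot\mathrm{toll}\le3.1751+(4.6002-\rho\tau)\,w(O).$$
Since $\rho\tau>4.6004$ and $\rho\alpha>3.1758$, the right side is less than $\rho\alpha$. ∎

### 4.3 Extension to DPMSS

Let $G$ be the priced instance of Theorem 6, and let $Z$ be its total toll. We build ordinary instances $I_0,I_1,\dots$, all with the budget $B$ of $G$.

The instance $I_0$ has one job, with profit 1 and window $[0,1]$. It takes time 1 on a machine of bandwidth zero. Given $I_r$ with horizon $\mathcal T_r$, we form $I_{r+1}$ as follows.

1. Multiply all times in $G$ by $\mathcal T_r+2$. Call the jobs of $G$ *outer* jobs.
2. In each stretched unit that carries a toll, place a copy of $I_r$ with its own machines, at distance 1 from both ends. Multiply the profits of the copy by that toll.
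3. Delete the tolls and divide all profits by $Z+\alpha$.

**Lemma 12.** *In the YES case, $\mathrm{OPT}(I_r)\ge1$. In the NO case,*
$$\mathrm{OPT}(I_r)\le\rho_r:=\rho+(1-\rho)\Bigl(\frac Z{Z+\alpha}\Bigr)^r,$$
*even if batches may share endpoints.*

*Proof.* We use induction on $r$. The case $r=0$ is clear. We measure the profits in $I_{r+1}$ before the division in step 3.

In the YES case, stretch the schedule of Lemma 7. A unit whose toll it does not pay has no batch in its interior, so we can schedule the copy in that unit optimally. The total is at least $\mathrm{profit}+Z-\mathrm{toll}\ge Z+\alpha$.

In the NO case, take any schedule of $I_{r+1}$. Keeping only the outer jobs and undoing the stretching gives a relaxed schedule of $G$. Below, "profit" and "toll" refer to this relaxed schedule.

Suppose it pays the toll of some unit. A batch containing a job of the copy in that unit would start strictly inside the unit. It would then start strictly inside another batch, which is impossible. So that copy earns nothing.

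Restricting the schedule to any other copy gives a schedule of $I_r$, so that copy earns at most $\rho_r$ times its toll. Since $\rho_r\ge\rho$, the total is at most
$$\mathrm{profit}+\rho_r(Z-\mathrm{toll})\le\rho\alpha+\rho_rZ=(Z+\alpha)\,\rho_{r+1}. \qquad∎$$

*Proof of Theorem 2.* Since $Z$ is bounded by a constant, some constant $r$ gives $\rho_r<0.7071$. The instance $I_r$ has polynomial size, and its times and bandwidths are polynomially bounded. Its profits have a polynomially bounded common denominator $Y$. Multiplying them by $Y$ makes them integers.

Suppose $m_0$ machines have bandwidth zero. Multiply $B$ and all bandwidths by $m_0+1$, give those $m_0$ machines bandwidth 1, and add $m_0$ to the budget. The feasible sets of machines do not change.

The theorem follows from Theorem 4, Lemma 12 and the inequality $0.7071<1/\sqrt2$. ∎

## 5 Worst-Case Evaluation of LSDSF

LSDSF [12] examines all integral intervals of length at most $\delta$. It takes them in order of increasing length, and from left to right within each length.

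For an interval $I$, it computes a maximum-profit batch $J(I)$ that starts at the left end of $I$, fits in $I$ and uses no job currently held. It accepts $I$ if $w(J(I))$ is more than twice the profit of the held intervals that meet $I$. In that case it evicts those intervals.

As in [12], two intervals that share an endpoint are in conflict. In this section we apply the same rule to the optimum.

**Theorem 13.** *The approximation ratio of LSDSF for DPMSSF is exactly 10. The lower bound holds on one machine, with $\delta$ part of the input.*

*Proof.* **Upper bound.** We tighten the charging argument of [12]. Let $A$ be the final profit, and let $W$ be the sum of $w(J(I))$ over all intervals ever accepted. Each acceptance evicts less than half of its own profit. Hence $W-A\le W/2$, that is, $W\le2A$. The jobs that are ever held have total profit at most $W$.

Consider an interval $I^*$ of an optimal schedule. Its jobs that are never held are available when $I^*$ is examined, so their profit is at most $w(J(I^*))$. If $I^*$ is accepted, charge this amount to $I^*$. Otherwise, charge $2w(J(I))$ to each held interval $I$ that meets $I^*$. Such an interval $I$ is no longer than $I^*$.

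An interval meets at most two disjoint closed intervals that are at least as long as itself. If it is one of the optimal intervals, it meets no other. So each accepted interval is charged at most four times its profit, and
$$\mathrm{OPT}\le W+4W\le10A .$$

**Lower bound.** For $i=1,\dots,n$, let $a_i=10^i$ and $w_i=2^i-1$, and create the following jobs. We translate time afterwards to make it nonnegative, and take $\delta=\mathcal T$.

| Job | Window | Processing time | Profit |
|---|---|---|---|
| $x_i$ | $[-a_i,\;5a_i+2]$ | $2a_i$ | $w_i$ |
| $y_i$ | $[-3a_i-1,\;-a_i]$ | $2a_i+1$ | $2w_i$ |
| $z_i$ | $[a_i,\;3a_i+1]$ | $2a_i+1$ | $2w_i$ |

All jobs can be scheduled, with each $x_i$ in $[3a_i+2,\,5a_i+2]$. Hence $\mathrm{OPT}=5\sum_iw_i$.

Let $X_i=[-a_i,a_i]$. The algorithm first accepts $X_1$ with the job $x_1$. Suppose that it holds only $X_i$, with $x_i$. Until it examines $X_{i+1}$, it can be offered only $y_i$, $z_i$ and jobs of smaller index. Each of these has profit at most $2w_i$, and any interval that processes one of them meets $X_i$. All these offers are rejected.

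At $X_{i+1}$, the job $x_{i+1}$ has profit $2w_i+1$, so it replaces $x_i$. The algorithm ends with profit $w_n$, and $5\sum_iw_i/w_n\to10$ as $n\to\infty$. ∎

LSDS computes $J(I)$ only up to a factor $1+\varepsilon$. This multiplies the term $4W$ by $1+\varepsilon$, so the same argument gives LSDS the ratio $10+8\varepsilon$ for DPMSS.

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the $(12+\varepsilon)$-approximation of Jain et al. cannot be improved to $\sqrt2$ in their general model, even in pseudo-polynomial time. Their analysis of LSDSF can be improved to 10 and no further. We do not claim that $\sqrt2$ is the exact threshold for DPMSS. Our instances use many machines with unrelated processing times, and we leave open how much of the gap remains when the rate of an RU is proportional to its bandwidth.
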